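# Non-Rigid Partial Wasserstein Registration of Surfaces: A Polynomial-Time Bicriteria Approximation Scheme for Bi-Lipschitz Deformations with Sobolev Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the global optimization of non-rigid point set registration, where the objective is a partial Wasserstein-1 discrepancy plus a coherence regularizer. We consider Matérn (integer-order Sobolev) and thin-plate regularizers, a fixed dimension, and at most $N$ points with $O(\log N)$-bit coordinates. For sources sampled from a surface, and for fixed $\delta$ and $K$, we give a randomized algorithm that runs in time polynomial in $N$. It matches $(1-\delta)m$ points at a cost of at most $1+\delta$ times that of the best $K$-bi-Lipschitz deformation matching $m$ points, plus $1/N$. It needs no initialization and no assumption on the reference set. For the second-order Matérn regularizer we prove two lower bounds. Without the loss of mass, every constant-factor approximation is NP-hard, already in the plane. For arbitrary sources in $\mathbb R^3$, and competing deformations that also have bounded second derivatives, our scheme takes time $\exp((\log N)^{3/2+o(1)})$, and the exponent $3/2$ is optimal under the randomized exponential time hypothesis.

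## 1 Introduction

Non-rigid point set registration asks for a smooth deformation that carries a source point set onto a reference point set, with no correspondence given. Real scans overlap only in part and contain outliers. Wang et al. [1] therefore minimize a partial Wasserstein-1 (PW) discrepancy plus a coherence regularizer, using an adversarial network trained by gradient descent.

This objective is not convex, and gradient descent comes with no guarantee on the value it reaches. Global registration methods search the space of transformations, at a cost exponential in the number of parameters. For a non-rigid deformation, that number grows with the number of points.

We show that partial matching, which was introduced for robustness, also removes this obstacle. Our key idea is to give up the source points near the cuts of a random dissection. The deformation can then be modified near the cuts, at almost no cost in energy, so that little information crosses each cut. A dynamic program enumerates this information.

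The contributions of this work are the following. Throughout, the dimension is fixed, and $N$ bounds the number of points and the range and precision of the input.

- For a Matérn regularizer and a source of two-dimensional growth, we give a polynomial-time approximation scheme. It competes with all $K$-bi-Lipschitz deformations and loses a $\delta$ fraction of the matched mass (Theorem 1). This holds for every overlap ratio.
- For the second-order Matérn regularizer, we show that the loss of mass is necessary. We also determine the complexity for solids in $\mathbb R^3$ when the competing deformations have bounded second derivatives: it is $\exp((\log N)^{3/2+o(1)})$ under the randomized exponential time hypothesis (Theorems 1 and 2).
- We extend the scheme to thin-plate splines. We also extend it to bounded pointwise losses, where no bi-Lipschitz assumption is needed.

The exponents of our polynomials are large, and the Gaussian kernel used in the experiments of [1] is not covered.

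Sec. 2 reviews related works and Sec. 3 recalls the PW divergences. Sec. 4 states the main theorems and the algorithm. Sec. 5 and Sec. 6 give two applications, and Sec. 7 concludes. The main proofs are in the appendix.

## 2 Related Works

### 2.1 Point Set Registration

Robust point matching [2], coherent point drift [3] and the partial transport methods [1], [4] optimize non-rigid objectives locally. Global guarantees are known for transformations with few parameters. They come from branch and bound [5], from approximation schemes for the earth mover's distance [6], and from an exact algorithm for planar rotations [7]. Keysers and Unger [8] proved that elastic matching of pixel grids is NP-complete. We know of no earlier polynomial-time approximation scheme for PW registration in which the number of deformation parameters grows with the input.

### 2.2 Approximation Schemes and Multilevel Splines

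Discarding the input near random cuts is the shifting technique [9], [10], and our dynamic program follows the pattern of Arora's [11]. Two difficulties are particular to registration. Deformations computed separately cannot be glued at bounded energy, and distant source points can compete for one reference point.

We use the classical multilevel description of Sobolev norms [14], [15], a truncation like that of truncated hierarchical B-splines [16], and the counting of smooth functions from [17]. Our lower bound embeds a constraint problem in a grid, as in [12], and amplifies a small gap by recursion, in the spirit of [13].

## 3 Preliminaries on PW Divergences

Let $X$ be a multiset of $q$ reference points and $Y$ a set of $r\ge2$ source points in $\mathbb R^d$. For a map $T$, put $\alpha=\sum_{x\in X}\delta_x$ and $\beta_T=\sum_{y\in Y}\delta_{T(y)}$.

The mass-type divergence $\mathcal L_{M,m}(\alpha,\beta_T)$ is the least Euclidean cost of a plan of mass $m$ whose marginals are dominated by $\alpha$ and $\beta_T$. For integer $m$, it is the least total length of a matching with $m$ edges. The distance-type divergence is
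$$\mathcal L_{D,h}=\min_{m\in\{0,\dots,\min(q,r)\}}(\mathcal L_{M,m}-hm).$$

## 4 The Proposed Method

### 4.1 Problem Formulation

Fix $d\ge2$ and an integer $s>d/2$. As in [1], a deformation $\theta=(A,t,V)$ acts by $T_\theta(y)=Ay+t+V_y$, and we write $\beta_\theta=\beta_{T_\theta}$. Let
$$\|v\|^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\hat v|^2=\sum_{i=0}^s\binom si\int|\nabla^iv|^2 .$$
The reproducing kernel of this norm is the Matérn kernel. Let $\mathbf G$ be its matrix on $Y$. The coherence regularizer is
$$\mathcal C(\theta)=\lambda\,\mathrm{Tr}\big(V^{\top}(\sigma I+\mathbf G)^{-1}V\big)=\lambda\min_v\Big(\|v\|^2+\sigma^{-1}\sum_y|V_y-v(y)|^2\Big).\tag{1}$$
Here $\lambda>0$ and $\sigma\ge0$. For $\sigma=0$, a term divided by $\sigma$ is read as the constraint that it vanishes.

An instance has *size* $N$ if $q,r\le N$ and all coordinates and parameters are multiples of $1/N$ of absolute value at most $N$. The *pose* $(A,t)$ ranges over one of three families: a single given pose, the affine maps with entries bounded by $N$, or the rigid motions among those.

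The source has *$(k,\Lambda)$-growth* if, for all $0<w\le\ell$, its points in any cube of side $\ell$ can be covered by $\Lambda(\ell/w)^k$ cubes of side $w$. Every set has $(d,2^d)$-growth. Any sample of a fixed finite union of two-dimensional Lipschitz graphs has $(2,\Lambda)$-growth, with $\Lambda$ independent of the sample.

A map $T$ is *$K$-bi-Lipschitz* on $Y$ if $K^{-1}|y-y'|\le|Ty-Ty'|\le K|y-y'|$ for all $y,y'\in Y$. It is *$K$-smooth* if it also extends to a $C^1$ map of $\mathbb R^d$ with $|DT|\le K$ and $\mathrm{Lip}(DT)\le K/\operatorname{diam}Y$. Define
$$\mathrm{OPT}_m(K)=\inf\{\mathcal L_{M,m}(\alpha,\beta_\theta)+\mathcal C(\theta):\ T_\theta\text{ is $K$-bi-Lipschitz on }Y\}.$$
Define $\mathrm{OPT}^{\rm sm}_m(K)\ge \mathrm{OPT}_m(K)$ in the same way with $K$-smooth maps.

### 4.2 Global Matching via PW Divergences

**Theorem 1.** *Fix $\delta\in(0,1)$, $K,\Lambda\ge1$ and $2\le k\le d$. Consider an instance of size $N$ whose source has $(k,\Lambda)$-growth, and an integer $1\le m\le\min(q,r)$.*

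*(a) A randomized algorithm running in time $\exp(C_*(\log N)^{k-1})$ returns, with probability at least $1/2$, a deformation $\theta$ and a matching with at least $(1-\delta)m$ edges such that*
$$\text{length of the matching}+\mathcal C(\theta)\le(1+\delta)\,\mathrm{OPT}_m(K)+1/N .$$
*The map $T_\theta$ is $(1+\delta)K$-bi-Lipschitz on the matched source points.*

*(b) The same holds with $\mathrm{OPT}^{\rm sm}_m(K)$ in place of $\mathrm{OPT}_m(K)$, in time*
$$N^{c}\exp\big(C_*(\log N)^{(k-1)(1-\frac1{2s})}\log\log N\big).\tag{2}$$
*Here $c$ depends only on $d,s,K$, and $C_*$ depends also on $\delta,\Lambda$.*

For surfaces, $k=2$ and both bounds are polynomial. In (b) the degree then does not depend on $\delta$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\theta^*$ minimize $\mathcal L_{D,h}+\mathcal C$ among $K$-bi-Lipschitz deformations, and let it match $m^*$ points. In the time of Theorem 1(a), one finds with probability at least $1/2$ a deformation whose value exceeds that of $\theta^*$ by at most $2\delta hm^*+1/N$.*

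The next theorem shows that the loss of mass cannot be avoided, and that the exponent in (2) is optimal for $k=d=3$, $s=2$. The randomized exponential time hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $2^{cn}$.

**Theorem 2.** *Let $s=2$ and $\sigma=0$, fix the pose to be the identity, and fix an integer $\Gamma\ge2$.*

*(a) For $d=2$, it is NP-hard, with $N$ given in unary, to find $\theta$ with*
$$\mathcal L_{M,r}(\alpha,\beta_\theta)+\mathcal C(\theta)\le\Gamma\,\mathrm{OPT}^{\rm sm}_r(2)+1/N.$$

*(b) Assume the randomized ETH, and let $d=3$ and $c<3/2$. No algorithm running in time $\exp((\log N)^c)$ finds, with probability at least $1/2$, a deformation with*
$$\mathcal L_{M,r/\Gamma}(\alpha,\beta_\theta)+\mathcal C(\theta)\le\Gamma\,\mathrm{OPT}^{\rm sm}_r(2)+1/N.$$

### 4.3 Algorithm

We allow errors $O(\delta)$ and rescale $\delta$ at the end. We assume that $\delta$ is small and that $N\ge N_0(\delta,K)$, replacing $N$ by a multiple if necessary. The symbols $C$, $O(\cdot)$ and $\asymp$ hide dependence on $d,s$ only, while $C_*$ may also depend on $\delta,K,\Lambda$.

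Put $L=\lceil\log_2N\rceil$, $\eta=N^{-5}$ and $J=J_0+\lceil1/\delta\rceil$, where $J_0$ is a large constant multiple of $L$. Choose integers $a,b$ with
$$2^a\asymp\delta^{-2}L^{1-\frac1{2s}},\qquad 2^b\asymp L^{\frac1{2s}},\qquad\text{and put }\ \mu=(s+2)2^{-a-b}\asymp\delta^2/L .$$
Let $\kappa$ be a large constant multiple of $K$, and put
$$\varepsilon=\delta^3/(16d\kappa K),\qquad R=2^{\lceil 1/\delta\rceil}+d(s+2)+2/\varepsilon .$$
Let $\Delta$ be the power of two in $[\operatorname{diam}Y,2\operatorname{diam}Y)$.

The algorithm tries every pose in a rational net of size $N^{O(1)}$, fine enough to approximate any allowed pose within $\eta$, both entrywise and on $Y$. For rotations, products of rational plane rotations give such a net. It also tries every power of two $\tau\in[N^{-3},N^{O(1)}]$, which is a guess of the cost per edge. Put $D=\tau/\delta$ and $\ell_0=8KD/\delta$. We then use three constructions.

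**First, a random dissection.** Cells are half-open boxes, and $\ell_H$ is the longest side of a cell $H$. The root is $[-4N,4N)^d$. A cell with $\ell_H>2^{-J}$ is split by a cut $\Pi_H$ orthogonal to a longest side. The candidate positions are the points of $2^{-2J}\mathbb Z$ in the middle third of that side.

The *load* of a cut at resolution $w_0$ is the number of dyadic cubes that have side $w\in[w_0,\ell_H]$, contain a source point, and lie within distance $Rw$ of the cut. We use the three resolutions
$$2^{-a}\ell_H,\qquad \varepsilon\mu\ell_H/2,\qquad\sqrt{\varepsilon\mu}\,\min(\ell_H,\Delta)/4.\tag{3}$$
A position is *light* if each of its three loads is at most six times the mean over all candidates. We choose a light position uniformly at random.

A source point $y$ is *discarded* if some cell $H\ni y$ satisfies
$$\operatorname{dist}(y,\Pi_H)\le\mu\ell_H,\qquad\text{or}\qquad \ell_H>\ell_0\ \text{ and }\ \operatorname{dist}(y,\Pi_H)\le\delta\ell_0 .$$
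Otherwise it is *retained*. The maximal cells with $\ell_H\le\ell_0$ are the *matching cells*. The maximal cells with $\ell_H\le N^{-3}$ are the *terminal cells*, and each contains at most one source point.

**Second, a finite set of splines.** Let $B$ be the tensor-product cardinal B-spline of degree $s+1$, supported on $[0,s+2]^d$, and let $B_{j,n}(x)=B(2^jx-n)$. Call $B_{j,n}$ *active* if $0\le j\le J$ and its support is within distance $2^{1/\delta-j}$ of $Y$. These supports lie in the root.

Let $\mathcal Q_j$ be the partition into maximal cells with $\ell_H\le2^{a-j}$. Take an active $B_{j,n}$ and a cell $Q_0\in\mathcal Q_j$ such that the *footprint* $\operatorname{int}(Q_0\cap\operatorname{supp}B_{j,n})$ is nonempty. Expand $B_{j,n}$ in B-splines of level $j+b$, and keep the terms supported in $\overline{Q_0}$. The result is an *atom*.

Let $\mathbb F\subset\mathbb R^d$ consist of the vectors whose coordinates are either zero or have $c_0$ significant binary digits and magnitude in $[2^{-J_1},2^{J_1}]$. Lemma 2 fixes $c_0=O(1)$ and $J_1=O(L)$, so $|\mathbb F|=L^{O(1)}$. Let $\mathcal U$ be the set of sums of atoms with coefficients in $\mathbb F$.

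**Third, sketches of the deformed points.** Let $Q$ be a terminal cell or an ancestor of one. For a retained $y\in Q$, put $\rho_Q(y)=\operatorname{dist}(y,\partial Q)$. Let $W_Q(y)$ be the dyadic cube that contains $y$ and has side in $(\varepsilon\rho_Q(y)/2,\ \varepsilon\rho_Q(y)]$. Let $\mathcal W(Q)$ be the set of dyadic cubes of side at most $8N$ that contain some $W_Q(y)$.

A *sketch* of $Q$ assigns to each $W\in\mathcal W(Q)$, of side $w$, a closed box with centre $o_W\in w\mathbb Z^d$ and $\ell_\infty$-radius $\kappa w$. The centres are bounded by $N^{O(1)}$, and nested cubes receive nested boxes. We write $\mathrm{Box}_Q(y)$ for the box of $W_Q(y)$, and $\mathrm{Box}(y)$ when $Q$ is terminal. Lemma 6 specifies a family $\mathcal F(Q)$ of sketches.

**The optimization.** A *configuration* consists of the following.

1. A function $u\in\mathcal U$.
2. A sketch in $\mathcal F(Q)$ for each such $Q$, agreeing with its parent's sketch on their common cubes. If retained points $y,y'$ lie in different children $Q_1,Q_2$ of a cell, the centres $o,o'$ of $\mathrm{Box}_{Q_1}(y)$ and $\mathrm{Box}_{Q_2}(y')$ must satisfy
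$$(1-\delta)K^{-1}|y-y'|\le|o-o'|\le(1+\delta)K|y-y'|.\tag{4}$$
3. For each matching cell $Q$, a matching between some of its retained points and $X$. An edge $(y,x)$ is allowed if the centre $o$ of $\mathrm{Box}_Q(y)$ has $|o-x|\le2D$. Its weight is a fixed rational between $|o-x|+\delta\tau$ and $|o-x|+2\delta\tau$.

The *value* of the configuration is
$$\sum\text{edge weights}+\lambda\|u\|^2+\frac\lambda\sigma\sum_{y\text{ retained}}\operatorname{dist}\big(Ay+t+u(y),\mathrm{Box}(y)\big)^2.\tag{5}$$

By dynamic programming over the cells, we find a configuration of least value with at least $(1-C\delta)m$ edges, over all poses and all $\tau$. For retained $y$, we let $T_\theta(y)$ be the point of $\mathrm{Box}(y)$ nearest to $Ay+t+u(y)$. For discarded $y$, we let $V_y=u(y)$. We return $\theta$ and the union of the matchings.

## 5 Application I: Thin-Plate Spline Registration

**Corollary 2.** *Let $d\in\{2,3\}$. Theorem 1 holds, with $s=2$, for the objective $\mathcal L_{M,m}(\alpha,\beta_T)+\lambda\int|\nabla^2T|^2$ over maps $T:\mathbb R^d\to\mathbb R^d$.*

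*Proof.* Let $T$ be a nearly optimal competitor. Comparison with the identity bounds its objective by $N^{O(1)}$. Since $T$ is Lipschitz on $Y$ and $m\ge1$, also $|T|\le N^{O(1)}$ on $Y$.

One of the annuli $2^idN<|x|<2^{i+1}dN$, $0\le i<\lceil1/\delta\rceil$, carries at most a $\delta$ fraction of the energy. Let $P$ be the affine approximation of $T$ on that annulus given by the Poincaré inequality. Let $\chi$ be a smooth cutoff that falls from $1$ to $0$ across the annulus. Then $u=\chi(T-P)$ is supported in the ball of radius $N^2$, and
$$\int|\nabla^2u|^2\le(1+C\delta)\int|\nabla^2T|^2 .$$
With $\rho=N^3$, the Poincaré inequality gives
$$\int\big(\rho^{-4}|u|^2+2\rho^{-2}|\nabla u|^2+|\nabla^2u|^2\big)\le(1+C\delta)\int|\nabla^2T|^2 .\tag{6}$$
By the Sobolev inequality, $u$ is bounded by $N^{O(1)}$, and hence so is $P=T-u$ on $Y$. By Cramer's rule, some affine map with coefficients $N^{O(1)}$ agrees with $P$ on $Y$.

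Divide all source and reference coordinates by $\rho$. The left side of (6) becomes $\rho^{d-2}\|v\|^2$, where $v(x)=u(\rho x)/\rho$. Apply Theorem 1 with affine poses, $\sigma=0$, weight $\lambda\rho^{d-3}$ and a sufficiently large size $N^{O(1)}$. The growth, bi-Lipschitz and smoothness conditions are invariant under this scaling. The algorithm returns a pose plus a spline. The thin-plate energy of this map is at most the Matérn energy charged in (5). ∎

## 6 Application II: Bounded Pointwise Losses

When the loss is a sum over source points, no assumption on the competing deformation is needed.

**Corollary 3.** *Let $Y$ have $(k,\Lambda)$-growth. Let $\varphi_y:\mathbb R^d\to[-N,0]$ be $N$-Lipschitz functions, computable within $N^{-3}$ in time $N^{O(1)}$. In time (2), one finds with probability at least $1/2$ a function $u$ with*
$$\sum_y\varphi_y(u(y))+\lambda\|u\|^2\le\inf_v\Big[(1-\delta)\sum_y\varphi_y(v(y))+(1+\delta)\lambda\|v\|^2\Big]+1/N .$$

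One example is the truncated nearest-neighbour loss $\varphi_y(z)=\min\{0,\operatorname{dist}(y+z,X)-h\}$. Another is $\varphi_y(z)=-f(y+z)-h$ for a 1-Lipschitz potential $-h\le f\le0$. The latter gives an approximate global best response for the transformation player in the adversarial game of [1].

## 7 Conclusion

For Matérn and thin-plate regularizers, giving up a small fraction of the matched mass makes bi-Lipschitz registration of surfaces approximable in polynomial time. For the second-order Matérn regularizer, this loss of mass is necessary. For solids and smooth competitors, the optimal exponent of $\log N$ is then $3/2$ under the randomized ETH.

Several questions remain. For solids and competitors that are only bi-Lipschitz, our exponents are $3/2$ from below and $2$ from above. Our lower bounds treat only $s=2$. Our method needs compactly supported functions, which the space of the Gaussian kernel lacks.

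## Appendix A: Theoretical Results

We first show that $\mathcal U$ is rich enough (A.1, A.2). We then bound the number of states (A.3) and prove the upper bounds (A.4). We finally prove the lower bounds (A.5, A.6).

### A.1 Multilevel Expansions

Let $S_j$ be the closed span of the $B_{j,n}$ in $L^2$, and let $P_j$ be the orthogonal projection onto it. We use three standard facts [15].

- *Stability:* $\|\sum_nc_nB_{j,n}\|_{L^2}^2\asymp2^{-jd}\sum_n|c_n|^2$.
- *Refinement:* $B_{j,n}$ is a nonnegative combination of those $B_{j+1,n'}$ whose supports lie in its own, with coefficients in $2^{-(s+1)d}\mathbb Z$.
- *Approximation:* $\|f-P_jf\|_{L^2}\le C2^{-j(s+1)}\|f\|_{H^{s+1}}$.

For an array $c=(c_{j,n})_{j\ge0}$, put $[c]^2=\sum_{j,n}2^{j(2s-d)}|c_{j,n}|^2$. Inner products below are those of $\|\cdot\|$.

**Lemma 1.** *We have*
$$\sum(1+|j-j'|)\,|c_{j,n}|\,|c_{j',n'}|\,|\langle B_{j,n},B_{j',n'}\rangle|\le C[c]^2.$$
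*In particular, $\|\sum c_{j,n}B_{j,n}\|\le C[c]$.*

*Proof.* Let $j\le j'$. Integrating by parts once in the term of order $s$ gives
$$|\langle B_{j,n},B_{j',n'}\rangle|\le C2^{j(s+1)}2^{j'(s-1)}2^{-j'd}.$$
After normalization by the weights of $[c]$, the entries are at most $C2^{-(j'-j)(1+d/2)}$. Each fine spline meets $O(1)$ coarse ones, and each coarse spline meets $O(2^{(j'-j)d})$ fine ones. By Schur's test, the block $(j,j')$ has norm at most $C2^{-(j'-j)}$. This remains summable after multiplication by $1+j'-j$. ∎

**Lemma 2.** *Let $\|v\|\le N^{O(1)}$. There is a sum $u=\sum c_{j,n}B_{j,n}$ over active splines, with coefficients in $\mathbb F$, such that*
$$[c]\le C\|v\|,\qquad\|u\|\le(1+C\delta)\|v\|+\eta,\qquad|u-v|\le\eta\ \text{ on }Y.$$

*Proof.* Let $e_j=\|v-P_jv\|_{L^2}$. Splitting $v$ at frequency $2^j$ gives
$$e_j^2\le C\int\min\{1,4^{-j}(1+|\xi|^2)\}^{s+1}|\hat v|^2 .$$
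Hence $\sum_j4^{js}e_j^2\le C\|v\|^2$.

Define $g_j=P_jv-\sum_{i<j}v_i\in S_j$. Obtain $v_j$ from $g_j$ by keeping the leading $c_0$ digits of each coordinate of each coefficient. By stability, a constant $c_0$ ensures $\|g_j-v_j\|_{L^2}\le2^{-s-1}\|g_j\|_{L^2}$. Then
$$\|g_{j+1}\|_{L^2}\le e_j+2^{-s-1}\|g_j\|_{L^2},$$
so $\sum_j4^{js}\|g_j\|_{L^2}^2\le C\|v\|^2$. Therefore $v=\sum_jv_j$ exactly, and its coefficients satisfy $[c]\le C\|v\|$.

Give $B_{j,n}$ the height
$$\max\{\log_2(1+2^j\operatorname{dist}(\operatorname{supp}B_{j,n},Y)),\ j-J_0\}.$$
The heights of two overlapping splines of levels $j,j'$ differ by at most $C+|j-j'|$. Choose a threshold uniformly in $(0,1/\delta)$, and let $u$ consist of the terms of height below it. All these terms are active. The threshold separates two overlapping splines with probability at most $\delta(C+|j-j'|)$. Lemma 1 therefore gives
$$\mathbb E|\langle u,v-u\rangle|\le C\delta\|v\|^2 .$$
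Since $\|u\|^2\le\|v\|^2+2|\langle u,v-u\rangle|$, some threshold gives $\|u\|\le(1+C\delta)\|v\|$.

A dropped spline that is nonzero at a source point has level $j>J_0$. As $s-d/2\ge1/2$, the error on $Y$ is at most $C2^{-J_0/2}\|v\|\le\eta/2$.

Finally, set to zero all coordinates smaller than $2^{-J_1}$. There are $N^{O(1)}$ active splines, so a suitable $J_1=O(L)$ changes the norm and the values by at most $\eta/2$. It also makes $2^{J_1}$ an upper bound on the coefficients. ∎

### A.2 Properties of the Dissection

By induction, every side of a cell $H$ is at least $\ell_H/3$. Along a path, $\ell_H$ falls by a factor of at most $3$ in one step, and of at least $3/2$ in $d$ steps. So the depth is $O(L)$, and there are $N^{O(1)}$ cells.

**Lemma 3.** *The three loads of every chosen cut are at most $C_*2^{a(k-1)}$, $C_*L^{k-1}$ and $C_*L^{(k-1)/2}$, respectively. Each source point is discarded with probability $O(\delta)$.*

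*Proof.* Let $\bar\ell=\min(\ell_H,\Delta)$. By the growth condition, at most $C_*(1+\bar\ell/w)^k$ occupied dyadic cubes of side $w$ lie within $Rw$ of $H$. Each lies within $Rw$ of at most a fraction $C_*w/\ell_H$ of the candidate cuts. Summing over $w$, the mean load at resolution $w_0$ is at most $C_*(1+(\bar\ell/w_0)^{k-1})$. Inserting (3) gives the first claim.

By Markov's inequality, at least half of the positions are light. Hence, given $H$,
$$\Pr[\text{the cut falls in a given interval of length }x\ge2^{-2J}]\le Cx/\ell_H.\tag{7}$$
Summing (7) along the path of a point bounds its probability of being discarded by $O(\mu L)+O(\delta)=O(\delta)$. ∎

**Lemma 4.** *Let $\|v\|\le N^{O(1)}$. With probability at least $3/4$, some $\tilde u\in\mathcal U$ satisfies $\|\tilde u\|\le(1+C\delta)\|v\|+\eta$, and $|\tilde u-v|\le\eta$ at all retained points.*

*Proof.* Take $u$ from Lemma 2. Replace each $B_{j,n}$ by the sum of its atoms, and call the result $\tilde u\in\mathcal U$. Equivalently, we expand the level-$j$ part of $u$ at level $j+b$, and delete every fine spline not supported in one closed cell of $\mathcal Q_j$.

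The support of such a fine spline has side $\mu2^{a-j}$. It is deleted exactly when it lies in some closed cell $H$ with $\ell_H>2^{a-j}$ and is split by $\Pi_H$. Every source point in its interior is then within $\mu\ell_H$ of $\Pi_H$, and so is discarded. Thus $\tilde u=u$ at all retained points.

By (7) and a geometric sum, each fine spline is deleted with probability at most $C\mu$. By stability, the refined array $c'$ has $[c']^2\le C4^{sb}[c]^2$. Lemma 1 now gives
$$\mathbb E\|u-\tilde u\|^2\le C\mu4^{sb}\|v\|^2\le C\delta^2\|v\|^2 .$$
Markov's inequality finishes the proof. ∎

### A.3 The Number of States

The *home* of an atom of level $j$ is the smallest cell $H$ that contains its footprint and has $\ell_H>2^{-j}$. The cell $Q_0$ of the atom has both properties, so the home lies in $Q_0$. The home is never a leaf.

For $u\in\mathcal U$, the function *inherited* by $Q$ is the restriction to $Q$ of the terms whose homes are proper ancestors of $Q$. We store it by its coefficients at level $J+b$, on the splines whose supports meet $\operatorname{int}Q$.

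**Lemma 5.** *Each cell is the home of at most $C_*2^{a(k-1)}$ atoms. Each cell has at most $N^{O(1)}L^{C_*2^{a(k-1)}}$ possible inherited functions.*

*Proof.* Say that an atom of level $j$ *crosses* $H$ if $H\subset Q_0$, $\ell_H>2^{-j}$, and its footprint meets $\Pi_H$. Then $2^{-a}\ell_H\le2^{-j}$. Since its spline is active, there is an occupied dyadic cube of side $2^{-j}$ near its support and within $R2^{-j}$ of $\Pi_H$. Each such cube accounts for at most $C_*$ atoms. By the first load bound, at most $C_*2^{a(k-1)}$ atoms cross $H$.

An atom with home $H$ either crosses $H$ or has $\ell_H\le3\cdot2^{-j}$. There are $O(1)$ atoms of the second kind. This proves the first claim.

Now consider an atom whose footprint meets $Q$ and whose home is a proper ancestor of $Q$. Its cell $Q_0$ contains $Q$, and so is determined by $j$. There are three cases.

- If $2^{-j}<\ell_Q$, the footprint is not contained in $Q$. It therefore meets a face of $Q$ inside $\operatorname{int}Q_0$, and the atom crosses the cell whose cut contains that face. There are at most $2d$ such cells.
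- If $\ell_Q\le2^{-j}<2^b\ell_Q$, there are $O(b)$ such atoms.
- If $2^{-j}\ge2^b\ell_Q$, the atom lies in $S_i$, where $i$ is the largest integer with $2^{-i}\ge\ell_Q$. On $Q$, the sum of all such terms is determined by $O(1)$ coefficients of level $i$. These are multiples of $2^{-O(L)}$ and are bounded by $2^{O(L)}$.

The first two cases give $|\mathbb F|^{C_*2^{a(k-1)}}$ possibilities, and the third gives $N^{O(1)}$. ∎

**Lemma 6.** *One can list families of sketches $\mathcal F(Q)$, in time $\exp(C_*L^{k-1})$, with the following property. For every $K$-bi-Lipschitz $T$ bounded by $N^{O(1)}$ on $Y$, there is one choice of centres with*
$$|Ty-o_W|_\infty\le\kappa w/3\qquad(y\in Y\cap W,\ W\text{ of side }w)\tag{8}$$
*whose restriction to each $\mathcal W(Q)$ belongs to $\mathcal F(Q)$. If only $K$-smooth maps are considered, time $N^{c}\exp(C_*L^{(k-1)/2})$ suffices, with $c=c(d,s,K)$.*

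*Proof.* Under (8), the centres of an occupied cube of side $w$ and of an occupied child differ by at most $\kappa w/2$. So the boxes are nested. Fix a source point $y_W$ in every occupied dyadic cube $W$.

*The bi-Lipschitz case.* Rounding $T(y_W)$ to $w\mathbb Z^d$ gives (8). Let $\mathcal F(Q)$ consist of all sketches. Given the box of a cube, the box of a child has $C(K)$ possible positions. It remains to bound $|\mathcal W(Q)|$.

There are $O(L)$ cubes of side larger than $\ell_Q$. A cube of side $w\le\ell_Q$ contains a retained $y\in Q$ with $\rho_Q(y)<2w/\varepsilon$. If the face of $Q$ nearest to $y$ lies on the boundary of the root, then $w>\varepsilon N$, and there are at most $C_*$ such cubes. Otherwise that face lies in $\Pi_H$ for one of at most $2d$ ancestors $H$. The cube is then within $Rw$ of $\Pi_H$, and
$$w>\varepsilon\mu\ell_H/2\tag{9}$$
because $y$ is retained. The second load bound gives $|\mathcal W(Q)|\le C_*L^{k-1}$.

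*The smooth case.* For an occupied dyadic cube $U$ of side $z$, let $\bar z=\min(1,z/\Delta)$. Its *jet* consists of $T(y_U)$ rounded to multiples of $z\bar z$, and $DT(y_U)$ rounded to multiples of $\bar z$. By Taylor's formula, the affine map of the jet is within $CKz\bar z$ of $T$ on $Y\cap U$, and its derivative is within $CK\bar z$ of $DT$ there. Hence the jet of a child cube lies in an explicit set of size $C(K)$ determined by the jet of $U$.

For $W$ of side $w$, let $W^+$ be the largest dyadic cube containing $W$ with $z\bar z\le w$. Evaluate the jet of $W^+$ at $y_W$ and round to $w\mathbb Z^d$. This gives a centre $o_W$ satisfying (8).

The set $\{W^+:W\in\mathcal W(Q)\}$ is closed under taking parents, up to side $8N$. It has $O(L)$ members of side larger than $\ell_Q$. Consider any other member, apart from the $C_*$ that come from the root boundary. It lies within $Rz$ of one of the cuts $\Pi_H$ above. Either $z=w\ge\Delta$, or $z>\sqrt{w\Delta}/2$. In both cases (9) shows that $z$ is at least the third resolution in (3). So there are at most $C_*L^{(k-1)/2}$ such members.

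Let $\mathcal F(Q)$ consist of the sketches obtained from all admissible choices of these jets. There are at most $N^{O(1)}C(K)^{O(L)+C_*L^{(k-1)/2}}$ choices. ∎

### A.4 Proofs of the Upper Bounds

**Proof of Theorem 1.**

*Running time.* Index a table by a cell, an inherited function, a sketch and a number of edges. Cells below a terminal cell keep its sketch, and cells below a matching cell have no edges. An entry is the least possible contribution of that cell to (5).

At a leaf $Q$, the inherited function is $u|_Q$. We integrate its piecewise polynomial energy density exactly, and add the distance term if $Q$ contains a retained point. At an inner cell, we enumerate the coefficients of the atoms with that home, the sketches of the children, and the division of the edge count. We check the agreement of the sketches and (4). At a matching cell, we add a minimum-weight matching of the prescribed size.

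The work is polynomial in $N$ and in the bounds of Lemmas 5 and 6. Since $2^{a(k-1)}\le C_*L^{(k-1)(1-1/(2s))}$, both running times follow.

*Every configuration gives a valid solution.* If $y$ lies in a child $Q'$ of $Q$, then $W_{Q'}(y)\subset W_Q(y)$. So the boxes of $y$ are nested along its path, and all contain $T_\theta(y)$. By the choice of $\varepsilon$,
$$\operatorname{diam}\mathrm{Box}_Q(y)\le\delta^3\rho_Q(y)/(8K).\tag{10}$$
For points in different children $Q_1,Q_2$, both $\rho_{Q_1}(y)$ and $\rho_{Q_2}(y')$ are at most $|y-y'|$. Thus (4) and (10) give, for all retained points,
$$(1-2\delta)K^{-1}|y-y'|\le|T_\theta y-T_\theta y'|\le(1+2\delta)K|y-y'| .$$

In a matching cell, (10) is at most $\delta\tau$. So the length of each edge is at most its weight, and at most $3D$. Retained points in different matching cells are more than $2\delta\ell_0=16KD$ apart, and their images are more than $6D$ apart. They cannot use the same reference point, so the union of the matchings is a matching. By (1), its length plus $\mathcal C(\theta)$ is at most the value (5).

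*A good configuration exists.* Take a competitor within $N^{-2}$ of the infimum and round its pose to the net. This adds at most $m\eta$ to its objective and replaces $K$ by $(1+\delta)K$. We run the algorithm with this larger constant, which we again call $K$.

Call the resulting competitor $\theta^*$, its map $T$ and its objective $F$. Let $v$ attain the minimum in (1). For any pose, offsets interpolated by disjoint bumps realize the identity map at cost $N^{O(1)}$. Hence $F$, $\|v\|$ and $\max_Y|T|$ are $N^{O(1)}$. Consider the guess with
$$F+N^{-2}\le m\tau<2(F+N^{-2}).$$

At most $\delta m$ edges of the optimal matching of $\theta^*$ are longer than $D$. By Lemma 3, with probability at least $3/4$, only $O(\delta m)$ of its source points are discarded. With probability at least $1/2$, the conclusion of Lemma 4 holds as well.

In that event, take $\tilde u$ from Lemma 4, the sketches from Lemma 6, and the edges of length at most $D$ with retained source points. By (8) and (10), condition (4) holds and these edges are allowed. Each weight exceeds the length of its edge by at most $3\delta\tau$.

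All sketch cubes have side at least $\varepsilon\mu N^{-3}/2\ge\eta$. So (8) shows that $Ty+\tilde u(y)-v(y)\in\mathrm{Box}(y)$ for retained $y$. The distance in (5) is therefore at most $|V^*_y-v(y)|$. The value of this configuration is at most
$$(1+C\delta)F+3\delta\tau m+C\lambda\eta^2/\delta\le(1+C\delta)F+N^{-2}.$$
Rescaling $\delta$ finishes the proof. ∎

**Proof of Corollary 1.** Run the algorithm for every $m$, and score each output by (5) minus $h$ times its number of edges. Also include $V=0$ with the empty matching, which has score $0$. Return the candidate of least score. Each score bounds $\mathcal L_{D,h}+\mathcal C$ from above.

Let $F=\mathcal L_{M,m^*}+\mathcal C$ at $\theta^*$. If $F\ge hm^*$, the empty matching suffices. Otherwise the run with $m=m^*$ has score at most
$$(1+\delta)F-(1-\delta)hm^*+1/N\le F-hm^*+2\delta hm^*+1/N .\qquad∎$$

**Proof of Corollary 3.** Run the dynamic program without sketches or matchings, using only the first discarding rule. Charge $\varphi_y(u(y))$ at the leaf containing $y$. This minimizes the objective over $\mathcal U$ within $O(N^{-2})$.

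A near-minimizer $v$ of the right side has $\|v\|\le N^{O(1)}$. By Lemma 3, with probability at least $3/4$ the discarded points carry an $O(\delta)$ fraction of $\sum_y|\varphi_y(v(y))|$. For the function $\tilde u$ of Lemma 4, each discarded point contributes at most $0$, and each retained point at most $\varphi_y(v(y))+N\eta$. The norm bound of Lemma 4 and a rescaling of $\delta$ give the claim. ∎

### A.5 A Gadget for the Lower Bounds

From now on $s=2$ and $d\in\{2,3\}$. Constants may depend on $\Gamma$, and the parameters of Sec. 4.3 are no longer in use.

A *grid problem* is posed on the grid graph $\{0,\dots,M-1\}^d$. Each vertex $u$ has a nonempty set $\Sigma_u$ of labels. Each edge $uu'$ requires $\pi_{uu'}(l_u)=\pi_{u'u}(l_{u'})$, for given maps $\pi$. Labels and values of $\pi$ are positive integers bounded by a constant.

For $d=3$ we use the quasi-linear PCP theorem [18]. It maps a 3-SAT formula of size $n$, in polynomial time, to $n'=n\,\mathrm{polylog}\,n$ binary constraints over a constant alphabet, with each variable in $O(1)$ constraints. A satisfiable formula gives a satisfiable system. For an unsatisfiable formula, every assignment violates a constant fraction of the constraints.

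**Lemma 7.** *For $d=2$, satisfiability of grid problems is NP-hard. For $d=3$, a formula of size $n$ reduces to a grid problem with $M=\sqrt n\,\mathrm{polylog}\,n$. It is satisfiable if the formula is, and otherwise every labelling violates $\Omega(M^2)$ edges.*

*Proof.* For $d=3$, give each variable its own vertical line, at a position $(i_1,i_2)$ in a square of side $O(\sqrt{n'})$. Regard a constraint between the positions $(i_1,i_2)$ and $(i_1',i_2')$ as an edge from $i_1$ to $i_2'$ in a bipartite multigraph. Its degree is $O(\sqrt{n'})$, so König's theorem gives a proper edge colouring with $M=\Theta(\sqrt{n'})$ colours. Route each constraint in the horizontal layer of its colour, from $(i_1,i_2)$ through $(i_1,i_2')$ to $(i_1',i_2')$. Each grid vertex then lies on at most one line and two routes.

A label lists one symbol for each line and route through the vertex. At the start of a route, its symbol must equal that of the line. At its end, the two symbols must satisfy the constraint. If this leaves some label set empty, the formula is unsatisfiable and we stop. A grid edge compares the symbols of the line or route that uses it.

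Given a labelling, read an assignment from the bottom layer. A constraint can fail only if its route or one of its two lines contains a violated edge. Each edge is charged $O(1)$ times, which proves the claim.

For $d=2$, start from graph 3-colouring. Use one vertical line for each vertex and one horizontal route, in its own row, for each edge. ∎

By taking disjoint copies of the constraint system, we may assume that $M$ is large. Let $g$ be a large even integer.

Replace each grid vertex $u$ by the *block* $8gu+\{0,\dots,g-1\}^d$. Join adjacent blocks by the *tube* of lattice points between them. Let $Z$ be the union of all blocks and tubes, and put $P=|Z|\asymp(gM)^d$. Define
$$\zeta(x)=\begin{cases}0,&x\le g,\\ (x-g)^2,&g\le x\le2g,\\ 2g^2-(3g-x)^2,&2g\le x\le3g,\\ 2g^2,&x\ge3g.\end{cases}$$
Let $c\in Z$ be at distance $x$ from its nearest block $u$. If $x>0$, let it lie in the tube towards $u'$. The *digits* at $c$ are the integer vectors
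$$\big((2g^2-\zeta(x))\,4^{l},\ \ \zeta(x)\,4^{\pi_{uu'}(l)}\big),\qquad l\in\Sigma_u,\tag{11}$$
with third coordinate $0$ if $d=3$. They have length $O(g^2)$.

Suppose that a digit $e(c)$ is chosen at some of the points. Call $c$ *defective* if it has no digit, or if for some coordinate vector $\mathbf i$ both points $c\pm\mathbf i$ have digits and
$$|e(c-\mathbf i)-2e(c)+e(c+\mathbf i)|>g^2/2 .$$

**Lemma 8.** *(i) Suppose the grid problem is satisfiable. Then there is a $C^{1,1}$ function $\Phi$, supported within $O(gM)$ of the origin, such that $\Phi(c)$ is a digit at each $c\in Z$, $\int|\nabla^2\Phi|^2\le CP$ and $|\nabla^2\Phi|\le Cg^3$. For $d=3$, it is constant within distance $g^{-2}$ of each $c\in Z$.*

*(ii) Suppose the problem from Lemma 7 is unsatisfiable. Then every choice of digits leaves a defective point. For $d=3$, it leaves at least $pP$ of them, where $p\asymp1/(gM)$.*

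*Proof.* (i) Fix a satisfying labelling. Use (11) on the $\ell_\infty$-neighbourhood of radius $g/2$ of the solid blocks and tubes, with $x$ the $\ell_\infty$-distance to the nearest block. This function is constant where $x\le g$. Elsewhere it depends only on the axial coordinate of one tube. The two halves of each tube agree, because the edge is satisfied.

Multiply by a cutoff at scale $g$ that equals $1$ within $g/4$ of the blocks and tubes. The result $\Phi_0$ has $|\nabla^i\Phi_0|\le Cg^{2-i}$ for $i\le 2$, and its support has volume $O(P)$. For $d=2$, take $\Phi=\Phi_0$. For $d=3$, take
$$\Phi(z)=\Phi_0(z)+\sum_{c\in Z}\chi(g^2(z-c))\,(\Phi_0(c)-\Phi_0(z)),$$
where $\chi$ is smooth, equals $1$ on the unit ball and vanishes outside radius $2$. Each correction has Hessian $O(g^3)$ on a volume $O(g^{-6})$, so it has energy $O(1)$.

(ii) Choose a point $c_u$ in every block, all with the same offset. Label $u$ according to the digit at $c_u$, or arbitrarily if there is none. Suppose that the segment from $c_u$ to an adjacent $c_{u'}$ has no defective point. Represent each digit on it by a label $l$, and let $\pi$ be the value of this label on the edge $uu'$.

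Take three consecutive points, and let $\zeta$ be the value at the middle one. Since $\zeta$ changes by at most $2g$ per step, their second difference is
$$\big((2g^2-\zeta)(4^{l_-}-2\cdot4^{l_0}+4^{l_+}),\ \ \zeta\,(4^{\pi_-}-2\cdot4^{\pi_0}+4^{\pi_+})\big)+O(g).$$
Each combination of powers of $4$ here is an integer, and it vanishes only if its three exponents are equal. If $\zeta\le g^2$, the three points have the same nearest block, and their labels must be equal. If $\zeta>g^2$, their values of $\pi$ must be equal. So $\pi$ is constant on the segment, and the edge $uu'$ is satisfied.

Every violated edge therefore yields a defective point. For $d=3$, use the $g^2$ offsets $(i_1,i_2,(i_1+i_2)\bmod g)$. Any two coordinates of such an offset determine the third. So a point of $Z$ lies on at most six segments over all offsets, and there are $\Omega(g^2M^2)$ defective points. ∎

### A.6 Proof of the Lower Bounds

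Given $v$ and $h>0$, say that $y$ is *hit* if $\operatorname{dist}(y+v(y),X)\le h$.

**Proposition 1.** *From the grid problems of Lemma 7, one can construct in time $N^{O(1)}$ sets $X,Y$ and numbers $E,h>0$ forming an instance of size $N$, with the following properties.*

- *In the satisfiable case, some $v$ with $\|v\|^2\le E$ has $y+v(y)\in X$ for all $y\in Y$, and $\mathrm{id}+v$ is $2$-smooth.*
- *In the unsatisfiable case, every $v$ with $\|v\|^2\le\Gamma E$ hits fewer than $r$ points if $d=2$, and fewer than $r/\Gamma$ points if $d=3$.*

*Here $N=M^{O(1)}$ if $d=2$, and $\log N=O(M^{4/3}\log^2M)$ if $d=3$.*

*Proof for $d=2$.* Take $g=2M^2$, $w=P^{-3}$ and $h=P^{-8}$. Let $Y=wZ$, and let $X$ consist of all points $wc+he$ with $e$ a digit at $c$. Put $E=Ch^2P/w^2$. In the satisfiable case, take $v(z)=h\Phi(z/w)$. The Poincaré inequality bounds its norm as required, and its first and second derivatives are $o(1)$.

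Now let $\|v\|^2\le\Gamma E$. Then $\sup|v|\le C\|v\|=o(w)$, so a hit point $wc$ has $|v(wc)-he(c)|\le h$ for a digit $e(c)$ at $c$. In the plane,
$$\int\min(1,w|\xi|)^4|\xi|^{-4}\,d\xi\le Cw^2 .$$
By the Cauchy–Schwarz inequality, the second differences of $v$ with step $w$ are therefore at most $Cw\|v\|\le ChgM=o(hg^2)$. If all points were hit, none would be defective. This contradicts Lemma 8(ii). ∎

*Proof for $d=3$.* Take
$$g\asymp M^{1/3}\log M,\qquad\nu=\lceil p^{-1}\ln(2\Gamma)\rceil\asymp gM,$$
$$w_j=P^{-3j},\qquad a_0=w_\nu^2/P^2,\qquad a_j=a_0P^{-2j},\qquad h=a_\nu .$$
Note that
$$P^ja_j^2=a_0^2w_j.\tag{12}$$

A *node* of depth $j$ is a word $(c_1,\dots,c_j)\in Z^j$, with centre $z=\sum_{i\le j}w_ic_i$. The source points are the centres of depth $\nu$. For each source point $y$, the set $X$ contains all points $y+\sum_{j=1}^{\nu}a_je_j$, where $e_j$ is a digit at $c_j$. Put $E=C\nu a_0^2$. We can take $N=P^{O(\nu)}$, which gives the stated size.

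Put $\rho_j=Pw_{j+1}=w_j/P^2$. The descendants of a node of depth $j$ lie within $\rho_j/2$ of its centre. Nodes whose words first differ at position $i$ are at least $w_i/2$ apart.

*The satisfiable case.* Let
$$v(x)=\sum_{j=1}^\nu\ \sum_{z\text{ of depth }j-1}a_j\,\Phi\big((x-z)/w_j\big).$$
A term of level $j$ is supported within $\rho_{j-1}$ of its centre, and it is constant within $\rho_j$ of each child centre. Hence $v(y)=\sum_ja_j\Phi(c_j)$ at each source point, so $y+v(y)\in X$. Moreover, the Hessians of the terms have essentially disjoint supports. By (12),
$$\int|\nabla^2v|^2\le C\sum_jP^ja_j^2/w_j=C\nu a_0^2,\qquad|\nabla^2v|\le Cg^3a_0/w_\nu^2=o(1).$$
Since $v$ is supported in the unit ball, $\|v\|^2\le E$ and $\mathrm{id}+v$ is $2$-smooth.

*The unsatisfiable case.* Let $\|v\|^2\le\Gamma E$. Then $\sup|v|\le C\|v\|=o(w_\nu)$. So a hit point is within $h$ of one of its own reference points, and it has a sequence of digits.

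Call a node of depth $j\ge1$ with centre $z$ *rough* if one of the following holds:

1. $|v(y)-v(z)|>a_j$ for some source point $y$ below it;
2. $|v(z-w_j\mathbf i)-2v(z)+v(z+w_j\mathbf i)|>a_jg^2/4$ for some coordinate vector $\mathbf i$.

Let $\phi_j$ be the fraction of rough nodes at depth $j$. We claim that $\sum_j\phi_j=o(1)$ as $M\to\infty$.

We use the following form of Bessel's inequality. If the Gram matrix of some linear functionals has absolute row sums at most $S$, then the squares of their values at $v$ sum to at most $S\|v\|^2$. The reproducing kernel here is $G(x)=e^{-|x|}/(8\pi)$. It is Lipschitz, and $|\nabla^iG(x)|\le C|x|^{1-i}$ for $1\le i\le4$.

For the first kind of roughness, fix $j$ and take one functional $v(y)-v(z)$ for each node. The diagonal entries are $O(\rho_j)$. For words that first differ at position $i$, the entry is $O(\rho_j^2/w_i)$, and a row has at most $P^{j-i+1}$ such entries. So the row sums are $O(\rho_j)$. By (12), the fraction of these rough nodes is at most
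$$C\rho_j\|v\|^2/(P^ja_j^2)\le C\nu/P^2 .$$
The sum over $j$ is $O(\nu^2/P^2)=o(1)$.

For the second kind, take the second differences at all depths together, each divided by $\sqrt{w_j}$. For depths $i\le j$ and centres $z,z'$, the Gram entry is at most
$$C(w_j/w_i)^{1/2}\min\{1,(w_i/|z-z'|)^3\}.$$
This follows from the Lipschitz bound when $|z-z'|\le4w_i$, and from the bound on $\nabla^4G$ otherwise. Replacing the deeper node by its ancestor of depth $i$ changes the minimum by at most a constant factor.

For a fixed node of depth $i$, this minimum sums to $O(\log P)$ over all nodes of depth $i$. Indeed, the siblings give a lattice sum $O(\log P)$, and the other nodes give $O(\sum_{l\ge1}P^{l+1}P^{-9l})$. Thus every row sum is at most
$$C\log P\sum_{l\ge0}P^{l}P^{-3l/2}\le C\log P .$$
By (12), the fractions of rough nodes of the second kind sum to at most
$$C\log P\,\|v\|^2/(a_0^2g^4)\le C\nu\log P/g^4\le CM\log M/g^3=o(1).$$
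This proves the claim.

Call a node *alive* if some source point below it is hit. Fix a node of depth $j-1$. For each child that is alive and not rough, choose a hit point below it, with digits $e_1,\dots,e_\nu$. Give the child the digit $e_j$. Its centre $z$ satisfies
$$\Big|v(z)-\sum_{i\le j}a_ie_i\Big|\le3a_j .$$

Take three consecutive children that have digits. Since the middle one is not rough, the second difference of $\sum_{i\le j}a_ie_i$ is at most $a_j(g^2/4+12)$. The terms with $i<j$ contribute a vector in $P^2a_j\mathbb Z^3$, and the term $i=j$ contributes $O(g^2a_j)$. So the former vanishes, and the second difference of the digits $e_j$ is at most $g^2/2$.

Thus no child with a digit is defective. By Lemma 8(ii), at most a fraction $1-p$ of the children are alive and not rough. The fraction $\psi_j$ of alive nodes at depth $j$ therefore satisfies $\psi_j\le(1-p)\psi_{j-1}+\phi_j$. It follows that
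$$\psi_\nu\le(1-p)^\nu+o(1)\le\frac1{2\Gamma}+o(1)<\frac1\Gamma .\qquad∎$$

**Proof of Theorem 2.** Apply Proposition 1 with $4\Gamma$ in place of $\Gamma$, and put $\lambda=h/(4\Gamma E)$. Enlarge $N$ polynomially so that $\lambda$ is an admissible parameter and $N\ge4/h$.

In the satisfiable case, $\mathrm{OPT}^{\rm sm}_r(2)\le\lambda E$. So the required output has objective at most $h/2$.

In the unsatisfiable case, every deformation has objective at least $h$. Otherwise (1) would give a function $v$ with $\|v\|^2<4\Gamma E$. It would hit all $r$ points in case (a), and at least $\lfloor r/\Gamma\rfloor\ge r/(4\Gamma)$ points in case (b).

The objective of a given deformation can be evaluated to accuracy $h/8$ in time polynomial in $N$ and the length of its description. So an algorithm as in the theorem distinguishes the two cases. For $d=2$, this proves (a).

For $d=3$, the sparsification lemma [19] lets us start from a formula with $n$ variables and $O(n)$ clauses. Then $\log N=n^{2/3}\,\mathrm{polylog}\,n$. For $c<3/2$, both $N^{O(1)}$ and $\exp((\log N)^c)$ are $2^{o(n)}$. Two repetitions of the algorithm would therefore contradict the randomized ETH. This proves (b). ∎
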